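# Replicable Clustering Beyond the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of replicable clustering depends on the norm. Esfandiari, Karbasi, Mirrokni, Velegkas, and Zhou call a clustering algorithm replicable if two executions on independent samples, with shared randomness, induce exactly the same partition with high probability. For a general sign-invariant norm on $\mathbb R^d$, their algorithm uses exponentially many samples in $d$, and generic reductions use $\tilde O(d^2)$. We show that, for a constant approximation ratio and a small additive error, the right parameter is the number $m\le d$ of disjointly supported vectors that can span an approximate cube. For a fixed number of clusters and *every* sign-invariant norm, $\tilde\Theta(\log^2(2m)/\rho^2)$ samples are necessary and sufficient for $\rho$-replicable $(k,p)$-clustering. Hence the worst case over these norms is $\Theta(\log^2 d/\rho^2)$, and a family of such norms admits dimension-free replicable clustering if and only if it has finite cotype. Sign-invariance is essential: we exhibit a norm that requires $\Omega(d^{1/8})$ samples. The lower bounds hold for arbitrary output partitions.

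## 1 Introduction

A good clustering of a bounded distribution can be found from a number of samples that does not depend on the dimension [Ben-David, 2007]. The reason is that a few sample points make adequate centers. A replicable algorithm cannot use such centers, since a second execution will see different points. It has to find a description of the clusters on which independent samples agree exactly.

Esfandiari et al. [2023] initiated the study of this problem. They work with sign-invariant norms, which include the $\ell_s$, Top-$\ell$, and ordered norms. Their sample complexity is exponential in $d$ outside the Euclidean case. They identify the absence of data-oblivious dimensionality reduction as the obstacle, and they ask for lower bounds. Behind both issues is one question: which property of a norm makes a partition expensive to replicate?

Some dependence on the dimension is expected if the algorithm must output centers, since even one center poses a replicable mean estimation problem [Hopkins et al., 2024]. However, the definition of replicable clustering only asks for a partition, and the Euclidean algorithm of Esfandiari et al. outputs one without centers in the original space. In this work, we answer the question for partitions in every sign-invariant norm. The only obstruction is a large subspace that resembles $\ell_\infty$, and its price is the squared logarithm of its dimension.

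### 1.1 Related Works

**Replicable and Private Clustering.** Esfandiari et al. [2023] obtain near-optimal centers for $p\in\{1,2\}$ from exponentially many samples in $d$. Applying the replicable selection methods of Bun et al. [2023] to a net of centers gives $\tilde O(k^2d^2/(\varepsilon^2\rho^2))$ samples for additive error $\varepsilon$, in exponential time. This is the best earlier bound we know for general sign-invariant norms. In the Euclidean norm, random projections preserve partition costs [Makarychev et al., 2019], and they underlie efficient private algorithms [Ghazi et al., 2020; Dupré la Tour et al., 2024].

**Replicable Selection.** Combining the exponential mechanism with correlated sampling is a known route to replicability; see Ghazi et al. [2021] and Bun et al. [2023]. A fixed prior that gives good hypotheses substantial mass can replace the size of the class [Beimel et al., 2013]. Our mechanism replaces that prior by a norm.

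**Lower Bounds for Replicability.** Impagliazzo et al. [2022] proved a lower bound of order $1/\rho^2$ for a single coin. Hopkins et al. [2024] connected replicability to isoperimetry, and Larsen et al. [2026] used small-set expansion. Selecting among $m$ candidates is known to require about $\log^2 m$ samples [Bun et al., 2023; Feldman et al., 2026]. The latter proof, like ours, uses a narrow product prior. We build on these ideas. The additional difficulty is that a partition need not identify a coordinate or estimate any parameter.

**Geometry of Norms.** Odell and Schlumprecht [1994] proved that the sphere of a space with an unconditional basis is uniformly homeomorphic to the Hilbert sphere exactly when the space has finite cotype. Our selection distribution is the Lozanovskii map used in their work. Andoni et al. [2018] used related maps for nearest neighbor search. Andoni et al. [2015] characterized the norms that admit constant-size sketches, a result similar in spirit to ours.

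**Clustering with Few Coordinates.** Our partitions use few coordinates, as in feature selection [Boutsidis et al., 2015], and are built from threshold cuts, as in explainable clustering [Dasgupta et al., 2020]. Their existence follows from sampling a norming functional, in the manner of Maurey's empirical method.

## 2 Setting & Notation

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space known to the algorithm. Let $\mathbb P$ be an unknown distribution on $\mathcal B=\{x:\|x\|\le 1/2\}$. Unless stated otherwise, the norm is *sign-invariant* (changing the sign of a coordinate does not affect it) and *normalized* ($\|e_i\|=1$). Products, powers, absolute values, and inequalities of vectors are coordinatewise. We write $|\cdot|_2$ for Euclidean length. Throughout, $k\ge2$, $p\ge1$, $\beta\ge 1$, $\varepsilon\in(0,1)$, and $\rho\in(0,0.01]$.

### 2.1 Clustering Functions

A *clustering function* is a measurable map $f:\mathcal B\to[k]$. We define
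$$\operatorname{cost}(f)=\min_{u_1,\dots,u_k\in\mathbb R^d}\mathbb E_{x\sim\mathbb P}\|x-u_{f(x)}\|^p,\qquad \mathrm{OPT}=\min_{u_1,\dots,u_k\in\mathbb R^d}\mathbb E_{x\sim\mathbb P}\min_j\|x-u_j\|^p .$$

**Problem 2.1 (Statistical $(k,p)$-Clustering).** Given i.i.d. samples from $\mathbb P$, output a function $f$ that, with probability at least $0.99$, is *$(\beta,\varepsilon)$-approximate*: $\operatorname{cost}(f)\le\beta\,\mathrm{OPT}+\varepsilon$.

The cases $p=1,2$ are $k$-medians and $k$-means. When $\mathrm{OPT}\ge\varepsilon$, the guarantee is a multiplicative $(\beta+1)$-approximation. Thus $1/\varepsilon$ plays the role that $1/\mathrm{OPT}$ has in the bounds of Esfandiari et al. [2023].

### 2.2 Replicability

**Definition 2.2 (Replicable Algorithm; Impagliazzo et al., 2022).** An algorithm is *$\rho$-replicable* if, for every $\mathbb P$, two executions with the same random seed and independent samples from $\mathbb P^n$ return the same function with probability at least $1-\rho$.

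We write $n_X(\rho)$ for the least $n$ for which a $\rho$-replicable algorithm solves Problem 2.1 for all $\mathbb P$. We assume the usual measurability of algorithms.

### 2.3 The Cube Number

**Definition 2.3 (Cube Number).** The *cube number* $m(X)$ is the largest $m$ for which there are disjointly supported vectors $b_1,\dots,b_m$ with $\|b_i\|\ge1$ for all $i$ and $\|b_1+\dots+b_m\|\le2$. We set
$$q(X)=2\log_2(2m(X)+2).$$

Such vectors span a copy of $\ell_\infty^m$, since sign-invariance gives
$$\|v\|_\infty\le\Big\|\sum_i v_ib_i\Big\|\le2\|v\|_\infty. \tag{1}$$

Always $1\le m(X)\le d$. For $\ell_s^d$ we have $m=\min(d,\lfloor2^s\rfloor)$. For the Top-$\ell$ norm, blocks of $\ell$ coordinates give $m\ge\lfloor d/\ell\rfloor$. Conversely, no three of the $b_i$ fit within $\ell$ coordinates, so $m\le 3d/\ell$.

## 3 Main Results

**Theorem 3.1 (Informal).** *Fix $k$, $p$, $\beta\ge8^p$, and a sufficiently small $\varepsilon>0$. There are constants $c,C>0$ such that every sign-invariant space $X$, with $q=q(X)$, satisfies*
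$$c\,\frac{q^2}{\rho^2}\;\le\;n_X(\rho)\;\le\;C\,\frac{\min\{q^2\log^2(q/\rho),\ \log^2(2d)\}}{\rho^2}.$$
*The constant $C$ is polynomial in $k$ and $1/\varepsilon$.*

The formal statements are Theorems 4.5 and 5.1. For fixed $k,p,\beta,\varepsilon$ as above and $d\ge2$, they give the following bounds.

| Norm on $\mathbb R^d$ | Sample complexity |
|---|---|
| $\ell_s$ | $\tilde\Theta(\min(s,\log d)^2/\rho^2)$ |
| Top-$\ell$ | $\tilde\Theta(\log^2(2d/\ell)/\rho^2)$ |
| $\ell_\infty$, and the worst sign-invariant norm | $\Theta(\log^2 d/\rho^2)$ |

A family of spaces has *finite cotype* if there are $Q,M<\infty$ such that
$$\Big(\sum_i\|x_i\|^Q\Big)^{1/Q}\le M\,\mathbb E\Big\|\sum_i\pm x_i\Big\|$$
for all finite sequences in all of its members, where the signs are uniformly random. For sign-invariant norms, this is classically equivalent to having bounded cube numbers [Lindenstrauss and Tzafriri, 1979, Section 1.f].

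**Corollary 3.2.** *With the parameters of Theorem 3.1, a family of sign-invariant spaces has bounded replicable sample complexity if and only if it has finite cotype.*

Our last result shows that the polylogarithmic bound does not extend to all norms.

**Theorem 3.3 (Informal).** *For infinitely many $d$, there is a norm on $\mathbb R^d$ in which replicable $2$-clustering, with any constant ratio and a sufficiently small constant additive error, requires $\Omega(d^{1/8})$ samples.*

These are results about sample complexity. Our algorithms output partitions rather than centers, and their running time is not polynomial in $k$ (cf. Section 6).

## 4 Overview of $(k,p)$-Clustering

The algorithm has three ingredients, whose proofs are in Appendices B–D.

1. We replace the norm by an equivalent one that is $q$-concave.
2. We show that a $q$-concave norm defines a selection rule whose stability depends on $q$ and not on the number of candidates.
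3. We apply this rule to a class of partitions that read few coordinates.

### 4.1 Concave Norms

A sign-invariant norm $N$ on $\mathbb R^H$, with $H$ finite, is *$q$-concave* if $y\mapsto N(y^{1/q})^q$ is concave on $\mathbb R_+^H$. We do not require $N$ to be normalized. By Jensen's inequality, every bounded nonnegative random vector $Z$ then satisfies
$$\mathbb E\,N(Z)\le N\big((\mathbb E Z^q)^{1/q}\big). \tag{2}$$

Weighted $\ell_1$ norms are $q$-concave for all $q\ge1$. The property is also preserved by *nesting*: if $N,N_1,N_2,\dots$ are $q$-concave, so is $(g_1,g_2,\dots)\mapsto N(N_1(g_1),N_2(g_2),\dots)$. This holds because a nondecreasing concave function of concave functions is concave.

**Proposition 4.1.** *There is a $q(X)$-concave norm $N_X$ with $\|x\|\le N_X(x)\le12\|x\|$ for all $x$.*

This is a quantitative form of classical facts about Banach lattices [Lindenstrauss and Tzafriri, 1979; Pisier, 1986]. We include a proof because we need an absolute constant.

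### 4.2 Selection with a Norm

Let $N$ be $q$-concave and let $a\in\mathbb R_+^H$ be nonzero. Take a nonnegative norming functional $w$ of $a$ (cf. Fact A.1), and define a distribution on $H$ by
$$\pi_a(h)=\frac{w_ha_h}{N(a)}.$$
For the $\ell_1$ norm, $\pi_a$ is proportional to $a$, so exponential weights recover the exponential mechanism.

**Proposition 4.2.** *The distribution $\pi_a$ does not depend on the choice of $w$. For all $g\in\mathbb R_+^H$,*
$$\mathbb E_{\pi_a}g\;\le\;\frac{N(ag)}{N(a)}\;\le\;(\mathbb E_{\pi_a}g^q)^{1/q}.$$

**Proposition 4.3 (Stability).** *Let $a,b\in\mathbb R_+^H$ be nonzero.*

*(a) If $b\le a$, then $\mathrm{KL}(\pi_b\|\pi_a)\le q\,N(a-b)/N(b)$.*

*(b) If $b=ae^{\xi}$, then $\mathrm{KL}(\pi_b\|\pi_a)\le\ln\mathbb E_{\pi_a}e^{2q\xi}-2q\,\mathbb E_{\pi_a}\xi$.*

When $\xi$ is sampling noise, part (b) only requires each $\xi_h$ to be sub-Gaussian on its own. No union bound over $H$ is needed.

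### 4.3 Tournaments of Cuts

Let $t$ be the least odd integer that is at least $50\ln(16k/\varepsilon)$, and set
$$K=\binom k2,\qquad T=Kt,\qquad \alpha=\frac{\varepsilon}{200},\qquad \zeta=\frac\alpha d,\qquad \eta=\frac{\varepsilon}{32T}.$$
Write $\bar x$ for the coordinatewise rounding of $x$ to the nearest point of $\zeta\mathbb Z^d$. Then $\|x-\bar x\|\le\alpha/2$ and $|\bar x|\le2|x|$.

A *cut on coordinate $i$* is one of the functions $\mathbf 1\{\bar x_i>\tau\}$ and $\mathbf 1\{\bar x_i<\tau\}$, where $\tau\in\zeta(\mathbb Z+\frac12)$ and $|\tau|\le1$. Let $\mathcal C_i$ be the set of these cuts. Let $\mathcal C$ be the disjoint union of the $\mathcal C_i$ and two *constant cuts* $\mathsf 0,\mathsf 1$.

The *balance* of $c\in\mathcal C_i$ is $\varphi(c)=\min\{\mathbb P(c=0),\mathbb P(c=1)\}$. By convention, $\varphi(\mathsf 0)=\varphi(\mathsf 1)=1$. We write $\hat\varphi$ for the balance under the empirical distribution.

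A *tournament* consists of an ordering of the $K$ pairs of labels and $t$ cuts for each pair. To label a point $x$, we go through the pairs $j<j'$ in order. If neither label has been eliminated, the $t$ cuts vote, with $c(x)=0$ for $j$ and $c(x)=1$ for $j'$, and the loser is eliminated. Exactly one label survives. Thus every element of
$$H=\{\text{orderings}\}\times\mathcal C^T$$
is a clustering function that reads at most $T$ coordinates.

We transfer the geometry of $X$ to $H$. For $g\in\mathbb R^{\mathcal C}$, let
$$N_0(g)=N_X\Big(\big(\zeta\textstyle\sum_{c\in\mathcal C_i}|g(c)|\big)_{i\in[d]}\Big)+|g(\mathsf 0)|+|g(\mathsf 1)|.$$
For $g\in\mathbb R^H$, define $N(g)$ by applying $N_0$ successively in each of the $T$ cut variables and then averaging over orderings. By nesting, both norms are $q(X)$-concave.

To evaluate a partition without finding its centers, we use the *pairwise cost*
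$$L(f)=\mathbb E\|x-y\|^p,$$
where $x\sim\mathbb P$ and $y$ is drawn from $\mathbb P$ conditioned on $f(y)=f(x)$. Choosing a random point of each part as its center shows that $\operatorname{cost}(f)\le L(f)\le1$. If $n_j$ of the samples $x_1,\dots,x_n$ have label $j$, the empirical version is
$$\hat L(f)=\frac1n\sum_{j:\,n_j>0}\frac1{n_j}\sum_{i,i':\,f(x_i)=f(x_{i'})=j}\|x_i-x_{i'}\|^p.$$

**Proposition 4.4.** *Let $A=K!\,\alpha^{-T}$. For every $\mathbb P$, there is a distribution $\mu$ on $H$ such that:*

*(a) $\mathbb E_{h\sim\mu}L(h)\le8^p\,\mathrm{OPT}+\varepsilon/2$;*

*(b) every cut used under $\mu$ has balance at least $2\eta$;*

*(c) $\mathbb E_\mu g\le A\,N(g)$ for all $g\in\mathbb R_+^H$.*

Good tournaments may form a tiny fraction of $H$. Part (c) says that they are nevertheless large when measured by $N$, with a bound independent of $d$.

### 4.4 Putting it Together

Let $q=q(X)$, let $C$ be a sufficiently large absolute constant, and set
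$$\Gamma=A\Big(\frac{208}\eta\Big)^T,\qquad \lambda=\frac4\varepsilon\ln\frac{1000\,\Gamma q}{\rho^2},\qquad n=\Big\lceil\frac{Cq^2\lambda^2}{\eta^2\rho^2}\Big\rceil.$$

> **Algorithm 1: Replicable Tournament**
>
> 1. Draw $n$ samples from $\mathbb P$.
> 2. For each $h\in H$ with cuts $c_1,\dots,c_T$, compute the score
> $$\hat s(h)=\hat L(h)+6\big(1-\min_l\hat\varphi(c_l)/\eta\big)_+ .$$
> 3. Set $\hat a(h)=e^{-\lambda\hat s(h)}$ if $\min_l\hat\varphi(c_l)\ge\eta/2$, and $\hat a(h)=0$ otherwise.
> 4. Output $h\sim\pi_{\hat a}$, using correlated sampling with the shared seed.

Step 3 discards unbalanced cuts, whose total norm can grow with $d$. The penalty in Step 2 makes the weights negligible before this cutoff is reached. Constant cuts are never discarded, so $\hat a\ne0$.

**Theorem 4.5 (Theorem 3.1, Upper Bound; Formal).** *Let $X$ be sign-invariant and normalized, and let $\beta=8^p$.*

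*(a) Algorithm 1 is $\rho$-replicable and solves Problem 2.1 with sample complexity*
$$O\!\left(\frac{q^2T^2\big(T\log(T/\varepsilon)+\log(q/\rho)\big)^2}{\varepsilon^4\rho^2}\right)=\tilde O\!\left(\frac{k^8q^2}{\varepsilon^4\rho^2}\right).$$

*(b) There is also a $\rho$-replicable algorithm for Problem 2.1 with sample complexity*
$$O\!\left(\frac{k^4\log^2(k/\varepsilon)\log^2(2d/\varepsilon)}{\varepsilon^2\rho^2}\right).$$

## 5 Overview of the Lower Bounds

**Theorem 5.1 (Theorem 3.1, Lower Bound; Formal).** *Let $X$ be sign-invariant and let $m=m(X)$. There are an absolute constant $c>0$ and a number $m_0=m_0(\beta,p)$ such that the following hold.*

*(a) If $\varepsilon\le32^{-p}/200$ and $m\ge\max(k,m_0)$, then $n_X(\rho)\ge c\,\beta^{-2/p}\,k^2\ln^2 m/\rho^2$.*

*(b) If $\varepsilon<(2k)^{-p}/k$, then $n_X(\rho)\ge c/\rho^2$.*

Part (b) covers the bounded range of $m$ that part (a) omits, so together they give the lower bound in Theorem 3.1.

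For part (a), we draw $k$ centers in the cube with independent Laplace coordinates of scale $1/\ln m$, and add bounded noise to each sample. Rare large coordinates keep the clusters far apart. However, concentration of measure makes any fixed partition treat almost all such clusters alike. The output must therefore change as the centers move. Cheeger's inequality shows that it changes across a large boundary, near which two executions disagree. The proof is in Appendix E.

**Theorem 5.2 (Theorem 3.3; Formal).** *Let $d=D^4$, and let $X$ be $(\mathbb R^D)^{\otimes4}$ with the injective norm*
$$\|Z\|=\max_{|u_1|_2=\dots=|u_4|_2=1}\langle Z,u_1\otimes u_2\otimes u_3\otimes u_4\rangle.$$
*For $k=2$ and all $\beta,p$, there are $\varepsilon,c>0$ such that $n_X(0.01)\ge c\,d^{1/8}$ for all sufficiently large $D$.*

Here the two clusters carry different rank-one spikes over a common Gaussian background, as in the spiked tensor model [Richard and Montanari, 2014]. Hypercontractivity shows that a replicable algorithm must reuse one partition on a set of instances of measure $e^{-O(n)}$. A low-degree computation shows that no partition works on such a set unless $n=\Omega(\sqrt D)$. The proof is in Appendix F.

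## 6 Running Time for $(k,p)$-Clustering

The output labels a point with $O(k^2\log(k/\varepsilon))$ threshold comparisons. The algorithm of Theorem 4.5(b) enumerates $H$. It uses $(2d/\varepsilon)^{O(k^2\log(k/\varepsilon))}\operatorname{poly}(1/\rho)$ arithmetic operations and norm evaluations, which is polynomial in $d$ for fixed $k$ and $\varepsilon$. Algorithm 1 also needs norming functionals of $N_X$, and we make no claim about computing these in general.

## 7 Conclusion & Future Work

For sign-invariant norms, the cube number determines the sample complexity of replicable clustering up to logarithmic factors, for fixed $k$ and accuracy. Several questions remain. The dependence on $k$ is quadratic in our lower bound and of higher degree in our upper bounds. We have not optimized the ratio $8^p$, and we do not know whether the bounds can be attained in time polynomial in all parameters. Finally, Theorem 5.2 shows that a characterization for arbitrary norms needs a different invariant.

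## A Useful Facts

**Fact A.1.** A sign-invariant norm $N$ is monotone: $|x|\le|y|$ implies $N(x)\le N(y)$. Every $a\ge0$ has a *norming functional* $w\ge0$, meaning that $\langle w,a\rangle=N(a)$ and $\langle w,z\rangle\le N(z)$ for all $z$. If $N$ is normalized, then $\|x\|_\infty\le N(x)\le\|x\|_1$.

**Fact A.2 (Correlated Sampling; Holenstein, 2007).** One can sample from distributions on a finite set with a shared seed so that the outputs for any $\pi,\pi'$ differ with probability at most $2\,\mathrm{TV}(\pi,\pi')$.

**Fact A.3.** We use four standard inequalities.

- (McDiarmid.) If a function $G$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\mathbb Ee^{u(G-\mathbb EG)}\le e^{u^2nb^2/8}$.
- (Chernoff.) For $u\ge n\varphi$, we have $\Pr[\mathrm{Bin}(n,\varphi)\ge u]\le(en\varphi/u)^u$.
- (Pinsker.) $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- (Donsker–Varadhan.) $\mathbb E_{\pi'}g\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^g$.

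**Fact A.4 (Bobkov and Ledoux, 1997; Bobkov and Houdré, 1997).** If $\theta$ has independent coordinates with density $\frac\Lambda2e^{-\Lambda|u|}$, then every Lipschitz $G$ satisfies
$$\operatorname{Var}G(\theta)\le\frac4{\Lambda^2}\mathbb E|\nabla G|_2^2,\qquad \mathbb E|G(\theta)-\operatorname{med}G|\le\frac5\Lambda\mathbb E|\nabla G|_2 .$$

**Fact A.5.** Suppose that a smooth family of distributions has Fisher information matrix at most $J\cdot\mathrm{Id}$. Then the probability $g(\theta)$ of a fixed event satisfies $|\nabla g|_2^2\le Jg$. This is Cauchy–Schwarz applied to the score.

**Fact A.6 (Hypercontractivity; O'Donnell, 2014).** If $U,V$ are $\varrho$-correlated standard Gaussian vectors, $\varrho\in[0,1]$, and $F,G$ take values in $[0,1]$, then $\mathbb E[F(U)G(V)]\le(\mathbb EF\cdot\mathbb EG)^{1/(1+\varrho)}$.

**Fact A.7 (Kunisky et al., 2019).** Let $W\sim\mathcal N(w_0,\tau^2\mathrm{Id})$. Let $\theta,\tilde\theta$ be bounded i.i.d. vectors independent of $W$. The likelihood ratio of $W+\theta$ to $W$ has second moment $\mathbb E\exp(\langle\theta,\tilde\theta\rangle/\tau^2)$. Every polynomial $g$ of degree at most $\ell$ satisfies
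$$\big(\mathbb Eg(W+\theta)-\mathbb Eg(W)\big)^2\le\mathbb E[g(W)^2]\sum_{i=1}^\ell\frac{\mathbb E\langle\theta,\tilde\theta\rangle^i}{\tau^{2i}\,i!}.$$

## B Concave Norms and Selection

### B.1 Renorming

*Proof of Proposition 4.1.* Write $m=m(X)$ and $q_0=\log_2(2m+2)\ge2$, so that $q=2q_0$.

**Disjoint vectors.** If $(m+1)^j$ disjointly supported vectors have norm at least $u$, then their sum has norm at least $2^ju$. This follows by induction: split the vectors into $m+1$ equal groups, and apply the maximality of $m$ to the group sums divided by $2^{j-1}u$.

Now let $x_1,x_2,\dots$ be disjointly supported with $\|\sum_ix_i\|\le1$. Fewer than $(m+1)^j$ of them have norm in $(2^{-j},2^{1-j}]$. Therefore
$$\sum_i\|x_i\|^{q_0}\le\sum_{j\ge1}(m+1)^j2^{(1-j)q_0}=2^{q_0}. \tag{3}$$

**A dominating measure.** Fix $x$ with $\|x\|\le1$. Let $\gamma_E\ge0$ be weights on the nonempty sets $E\subseteq[d]$ with $\sum_{E\ni i}\gamma_E\le1$ for every $i$. Select each $E$ independently with probability $\gamma_E/2$. For a selected $E$, let $E'$ consist of its elements that lie in no other selected set.

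Given that $E$ is selected, each of its elements lies in $E'$ with probability at least $1/2$. By convexity and monotonicity, the conditional expectation of $\|x\mathbf 1_{E'}\|^{q_0}$ is at least $(\|x\mathbf 1_E\|/2)^{q_0}$. The sets $E'$ are disjoint, so (3) gives
$$\sum_E\gamma_E\|x\mathbf 1_E\|^{q_0}\le2\cdot4^{q_0}.$$
By linear programming duality, there is a probability measure $\nu$ on $[d]$ such that $\|x\mathbf 1_E\|^{q_0}\le2\cdot4^{q_0}\nu(E)$ for all $E$. In particular, $\|x\mathbf 1_E\|\le6\nu(E)^{1/q_0}$. For $g\ge0$, Markov's inequality now yields
$$\|gx\|\le\int_0^\infty\|x\mathbf 1_{\{g>u\}}\|\,du\le6\int_0^\infty\min\Big\{1,\frac{\|g\|_{L_q(\nu)}^2}{u^2}\Big\}du=12\|g\|_{L_q(\nu)}. \tag{4}$$

**The new norm.** Define
$$N_X(x)=\sup\Big\{\Big(\sum_j\|g_jx\|^q\Big)^{1/q}:\ g_j\in\mathbb R_+^d,\ \sum_jg_j^q\le\mathbf 1\Big\},$$
where the supremum is over finite families. This is a supremum of sign-invariant seminorms. It is at least $\|x\|$, and it is at most $12\|x\|$ by (4). Finally,
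$$N_X(y^{1/q})^q=\sup\Big\{\sum_j\|y_j^{1/q}\|^q:\ y_j\ge0,\ \sum_jy_j\le y\Big\}$$
is positively homogeneous and superadditive in $y$, hence concave. ∎

### B.2 Stability

*Proof of Proposition 4.2.* The left inequality is $\langle w,ag\rangle\le N(ag)$.

For the right inequality, let $G(y)=N(ay^{1/q})^q/N(a)^q$. This function is concave on $\mathbb R_+^H$, and $G(\mathbf 1)=1$. If $\nu$ is any supergradient of $G$ at $\mathbf 1$, then
$$(\mathbb E_{\pi_a}y^{1/q})^q\le G(y)\le1+\langle\nu,y-\mathbf 1\rangle\qquad(y\ge0).$$
The two outer functions agree at $\mathbf 1$, so their gradients agree there. This gives $\nu=\pi_a$, which proves uniqueness and shows that $G(y)\le\mathbb E_{\pi_a}y$. Take $y=g^q$. ∎

*Proof of Proposition 4.3.* In both cases $b=ag$ for some $g\ge0$. Applying Proposition 4.2 to $b$ and then to $a$, we get for every $u\ge0$
$$\mathbb E_{\pi_b}u\le\frac{N(agu)}{N(b)}\le\frac{N(a)}{N(b)}\big(\mathbb E_{\pi_a}(gu)^q\big)^{1/q}.$$
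Taking $u$ to be the indicator of a point shows that $g$ and $\pi_a$ are positive on the support of $\pi_b$. Now let $u=(\pi_b/\pi_a)^{1/q}/g$ on that support and $u=0$ elsewhere. The right side becomes $N(a)/N(b)$. Taking logarithms and using Jensen's inequality gives
$$\mathrm{KL}(\pi_b\|\pi_a)\le q\,\mathbb E_{\pi_b}\ln g+q\ln\frac{N(a)}{N(b)}. \tag{5}$$

For (a), use $g\le1$ and $N(a)\le N(b)+N(a-b)$.

For (b), Proposition 4.2 and Jensen's inequality give $\ln(N(b)/N(a))\ge\mathbb E_{\pi_a}\xi$. The Donsker–Varadhan inequality gives
$$q\,\mathbb E_{\pi_b}\xi\le\tfrac12\mathrm{KL}(\pi_b\|\pi_a)+\tfrac12\ln\mathbb E_{\pi_a}e^{2q\xi}.$$
Substitute both into (5) and rearrange. ∎

## C Tournaments

### C.1 A Good Random Tournament

*Proof of Proposition 4.4.* Let $u_1,\dots,u_k$ be optimal centers. We may assume that they lie in $[-\frac12,\frac12]^d$, since clipping does not increase distances to points of $\mathcal B$. Order the pairs by nonincreasing $\Delta_{jj'}=\|\bar u_j-\bar u_{j'}\|$.

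**The cuts.** Fix $j<j'$. If $\Delta_{jj'}<\alpha$, use constant cuts. Otherwise, let $w\ge0$ be a norming functional of $|\bar u_j-\bar u_{j'}|$ in $X$. To each threshold on coordinate $i$ that lies between $\bar u_j$ and $\bar u_{j'}$, assign probability $\zeta w_i/\Delta_{jj'}$. Orient the cut so that the side of $\bar u_j$ votes for $j$.

There are $|\bar u_{j,i}-\bar u_{j',i}|/\zeta$ such thresholds on coordinate $i$, so the probabilities sum to one. Draw the $t$ cuts independently from this distribution, and do so independently for all pairs. Counting thresholds in the same way gives
$$\Pr_c[c\text{ votes against }j\text{ at }x]\le\frac{\langle w,|\bar x-\bar u_j|\rangle}{\Delta_{jj'}}\le\frac{\|\bar x-\bar u_j\|}{\Delta_{jj'}}, \tag{6}$$
and likewise for $j'$.

Finally, replace each cut of balance less than $2\eta$ by the constant cut equal to its more likely value. Let $\mu$ be the law of the resulting tournament. It satisfies (b).

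**Domination.** Each cut of the final tournament satisfies, for $g\in\mathbb R_+^{\mathcal C}$,
$$\mathbb E\,g(c)\le\frac1\alpha\Big\|\big(\zeta\textstyle\sum_{c\in\mathcal C_i}g(c)\big)_i\Big\|+g(\mathsf 0)+g(\mathsf 1)\le\dfrac{N_0(g)}\alpha.$$
Apply this in the $T$ independent cut variables, in the order used to define $N$. Fixing one ordering of the pairs costs a further factor of $K!$. This proves (c).

**Cost.** Consider first the tournament before the replacement. Fix $x$, let $u_j$ be its nearest center, and put $r(x)=\|x-u_j\|$ and $R=2.5(r(x)+\alpha)$.

If $\Delta_{jj'}\ge R$, then by (6) each vote for this pair goes against $j$ with probability at most $0.4$. By Hoeffding's inequality, $j$ has the majority in all such pairs except with probability $ke^{-t/50}\le\varepsilon/16$. These pairs precede all other pairs containing $j$. On this event, every $j'$ with $\Delta_{jj'}\ge R$ is therefore eliminated, and
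$$\|x-\bar u_{h(x)}\|\le r(x)+\frac\alpha2+R=3.5\,r(x)+3\alpha\le\max\{4r(x),24\alpha\}. \tag{7}$$

The replacement changes the label on a set of mass at most $2\eta T=\varepsilon/16$. Hence (7) holds with probability at least $1-\varepsilon/8$ over $h\sim\mu$ and $x\sim\mathbb P$.

In the definition of $L(h)$, the points $x$ and $y$ have the same label, and each has law $\mathbb P$. The triangle inequality, convexity, and $\|x-y\|\le1$ give
$$\mathbb E_\mu L(h)\le2^p\big(4^p\,\mathrm{OPT}+(24\alpha)^p\big)+\frac\varepsilon4\le8^p\,\mathrm{OPT}+\frac\varepsilon2.\qquad∎$$

### C.2 Two Estimates

**Proposition C.1.** *We have $N_0(\varphi)\le26$, and hence $N_0(\mathbf 1\{\varphi\ge u\})\le26/u$ for $u>0$. The same bounds hold for $\hat\varphi$.*

*Proof.* The balance of a cut at threshold $\tau$ on coordinate $i$ is at most the probability that $\tau$ lies between $0$ and $\bar x_i$. Each threshold has two orientations, so $\zeta\sum_{c\in\mathcal C_i}\varphi(c)\le2\,\mathbb E|\bar x_i|$. Since $\|\bar x\|\le1$, we obtain $N_0(\varphi)\le12\cdot2+2$. The argument applies to every distribution on $\mathcal B$, including the empirical one. ∎

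**Proposition C.2.** *For every $f$, we have $0\le\hat L(f)\le1$ and $L(f)-k/n\le\mathbb E\hat L(f)\le L(f)$. Replacing one sample changes $\hat L(f)$ by at most $3/n$.*

*Proof.* The first claim is immediate. Let $D_j\le1$ be the mean of $\|x-y\|^p$ for two independent points of part $j$. Given the counts, $\hat L(f)$ has mean $\frac1n\sum_j(n_j-1)_+D_j$. Since $L(f)=\frac1n\sum_j\mathbb E[n_j]D_j$, the second claim follows.

Suppose a part has $n_j\ge1$ points and its inner sum is $M\le n_j^2$. Adding a point increases this sum by some $M'\in[0,2n_j]$. Thus $M/n_j$ changes by
$$\frac{M'}{n_j+1}-\frac{M}{n_j(n_j+1)}\in[-1,2].$$
Adding a point to an empty part changes nothing. The effect of a replacement is the difference of two such additions. ∎

## D Proof of Theorem 4.5

### D.1 Part (a)

Let $s(h)=\mathbb E\,\hat s(h)$. Let $S$ be the set of tournaments whose cuts all have $\varphi\ge\eta/8$. Let $\hat S$ be the set of tournaments whose cuts all have $\hat\varphi\ge\eta/2$. We compare four weight vectors:
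$$a=e^{-\lambda s}\mathbf 1_S,\qquad b=e^{-\lambda\hat s}\mathbf 1_S,\qquad b^+=e^{-\lambda\hat s}\mathbf 1_{S\cup\hat S},\qquad \hat a=e^{-\lambda\hat s}\mathbf 1_{\hat S}.$$
The vector $a$ depends only on $\mathbb P$. We show that $\pi_a$ is accurate and that $\pi_{\hat a}$ is close to it.

**Preliminaries.** For a product function $g(h)=\prod_lg_l(c_l)$, we have $N(g)=\prod_lN_0(g_l)$. Proposition C.1 therefore gives
$$N(\mathbf 1_S)\le(208/\eta)^T=\Gamma/A. \tag{8}$$

Take $\mu$ from Proposition 4.4. By its part (b) and Hoeffding's inequality, the expected penalty in Step 2, averaged over $\mu$, is at most $\delta_0=12Te^{-2n\eta^2}$. Since $\lambda\ge\ln(T/(\varepsilon\rho))$, a large enough $C$ ensures
$$\delta_0\le\frac{\varepsilon\rho}{100},\qquad \frac kn\le\frac\varepsilon8,\qquad n\eta\ge2q,\qquad Te^{-n\eta/(6q)}\le e^{-3\lambda}. \tag{9}$$

**Accuracy of $\pi_a$.** Put $v=\mathbb E_\mu s$. Propositions 4.4(a) and C.2 give $v\le8^p\,\mathrm{OPT}+5\varepsilon/8$. Since $\mu$ is supported on $S$, Proposition 4.4(c) and Jensen's inequality give $N(a)\ge e^{-\lambda v}/A$.

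Let $\mathrm{Bad}$ be the set of tournaments that are not $(8^p,\varepsilon)$-approximate. Each $h\in\mathrm{Bad}$ has $s(h)\ge\operatorname{cost}(h)-k/n\ge v+\varepsilon/4$. By Proposition 4.2 and (8),
$$\pi_a(\mathrm{Bad})\le\frac{N(a\mathbf 1_{\mathrm{Bad}})}{N(a)}\le\Gamma e^{-\lambda\varepsilon/4}=\frac{\rho^2}{1000q}. \tag{10}$$

**From $a$ to $b$.** Replacing one sample changes $\hat s(h)$ by at most $3/n+6/(n\eta)\le9/(n\eta)$. Apply Proposition 4.3(b) with the mean-zero vector $\xi=\lambda(s-\hat s)$. The inequalities of Jensen and McDiarmid give
$$\mathbb E\,\mathrm{KL}(\pi_b\|\pi_a)\le\ln\mathbb E_{h\sim\pi_a}\mathbb E\,e^{2q\xi_h}\le\frac{44q^2\lambda^2}{n\eta^2}\le\frac{44\rho^2}C. \tag{11}$$

**From $b$ to $b^+$.** Let $Z(c)=\mathbf 1\{\varphi(c)<\eta/8,\ \hat\varphi(c)\ge\eta/2\}$. If $\varphi(c)<\eta/8$, then $2e\varphi(c)/\eta<e^{-1/3}$. Chernoff's bound for the lighter side of $c$ gives
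$$(\mathbb EZ(c)^q)^{1/q}\le\Big(\frac{2e\varphi(c)}\eta\Big)^{n\eta/(2q)}\le\frac{8\varphi(c)}\eta e^{-n\eta/(6q)}.$$
For the other cuts, $Z(c)=0$. By (2) and Proposition C.1,
$$\mathbb EN_0(Z)\le\frac{208}\eta e^{-n\eta/(6q)}.$$
Moreover,
$$b^+-b\le\mathbf 1_{\hat S\setminus S}\le\sum_{l=1}^TZ(c_l)\prod_{l'\ne l}\mathbf 1\{\hat\varphi(c_{l'})\ge\eta/2\}.$$
Using Proposition C.1 for $\hat\varphi$, and then (9), we get
$$\mathbb EN(b^+-b)\le T\Big(\frac{52}\eta\Big)^{T-1}\mathbb EN_0(Z)\le e^{-3\lambda}\,\Gamma/A .$$

Let $\mathcal E$ be the event that $\mathbb E_\mu\hat s\le2$. Since $\hat L\le1$, Markov's inequality for the penalty gives $\Pr[\mathcal E^c]\le\delta_0$. On $\mathcal E$, Proposition 4.4(c) and Jensen's inequality give $N(b)\ge e^{-2\lambda}/A$. Put $\kappa=\Gamma e^{-\lambda}\le\rho^2/(1000q)$. By Proposition 4.3(a),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\pi_b\|\pi_{b^+})\big]\le q\kappa. \tag{12}$$

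**From $b^+$ to $\hat a$.** Outside $\hat S$, the penalty is at least $3$. Thus $b^+-\hat a\le e^{-3\lambda}\mathbf 1_S$. On $\mathcal E$, (8) gives $N(b^+-\hat a)\le\kappa N(b)$, and so $N(\hat a)\ge N(b)/2$. By Proposition 4.3(a), on $\mathcal E$,
$$\mathrm{KL}(\pi_{\hat a}\|\pi_{b^+})\le2q\kappa. \tag{13}$$

**Replicability and correctness.** Combining (11)–(13) with Pinsker's inequality, we obtain for large $C$
$$\mathbb E\,\mathrm{TV}(\pi_{\hat a},\pi_a)\le\delta_0+\rho\sqrt{22/C}+\sqrt{q\kappa/2}+\sqrt{q\kappa}\le\rho/4 .$$
The distributions of two executions are therefore at expected distance at most $\rho/2$. By Fact A.2, their outputs differ with probability at most $\rho$. By (10), the output is in $\mathrm{Bad}$ with probability at most $\rho/4+\rho^2/1000\le0.01$. The sample bound follows from $\ln\Gamma=O(T\log(T/\varepsilon))$. ∎

### D.2 Part (b)

Let $\lambda=\frac4\varepsilon\ln(200|H|)$ and $n=\lceil C\lambda^2/\rho^2\rceil$. Use correlated sampling from the distribution proportional to $e^{-\lambda\hat L}$.

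Let $\pi$ be the distribution proportional to $e^{-\lambda\mathbb E\hat L}$. Apply Proposition 4.3(b) to the $\ell_1$ norm with $q=1$. As in (11), the two distributions are at expected total variation distance $O(\lambda/\sqrt n)\le\rho/4$. This gives $\rho$-replicability.

By Propositions 4.4(a) and C.2, some tournament has $\mathbb E\hat L\le8^p\,\mathrm{OPT}+\varepsilon/2$. Since $k/n\le\varepsilon/4$, every tournament in $\mathrm{Bad}$ has $\mathbb E\hat L\ge8^p\,\mathrm{OPT}+3\varepsilon/4$. Hence $\pi(\mathrm{Bad})\le1/200$, and the failure probability is at most $1/200+\rho/4\le0.01$. Finally, $|\mathcal C|=O(d^2/\varepsilon)$, so $\ln|H|=O(k^2\log(k/\varepsilon)\log(2d/\varepsilon))$. ∎

## E The Lower Bound for Sign-Invariant Norms

### E.1 Canonical Outputs

Consider a $\rho$-replicable algorithm for Problem 2.1 and a family of instances indexed by $\Theta$. For a fixed seed, let $Q_f(\Theta)$ be the probability over the sample that the output is $f$. Call $f$ *canonical* at $\Theta$ if $Q_f(\Theta)\ge0.8$. Call $\Theta$ *unstable* if it has no canonical output.

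At an unstable instance, two executions disagree with probability at least $0.2$. Hence, for every $\Theta$,
$$\Pr_{\rm seed}[\Theta\text{ is unstable}]\le5\rho,\qquad \Pr_{\rm seed}[\text{a canonical output exists and is not }(\beta,\varepsilon)\text{-approximate}]\le\frac1{80}. \tag{14}$$

In our families, $Q_f$ is continuous in $\Theta$. The sets $\{Q_f>0.6\}$ are thus open and disjoint, so only countably many are nonempty for each seed. Sums over $f$ below range over these outputs.

### E.2 Proof of Theorem 5.1(a)

**The instances.** Let $b_1,\dots,b_m$ be as in Definition 2.3. For $y\in\mathbb R^m$, put
$$\Psi(y)=\frac14\sum_i\operatorname{clip}_{[-1,1]}(y_i)\,b_i .$$
By (1), $\Psi(y)\in\mathcal B$. Set
$$\Lambda=\ln m,\qquad r=\tfrac1{16}(200\beta)^{-1/p},\qquad J=\pi^2/r^2.$$

Draw $\Theta=(\theta_1,\dots,\theta_k)\in(\mathbb R^m)^k$ with independent coordinates of density $\frac\Lambda2e^{-\Lambda|u|}$. A sample from $\mathbb P_\Theta$ is $\Psi(\theta_j+\xi)$. Here $j$ is uniform in $[k]$, and $\xi$ has independent coordinates of density $\frac1r\cos^2(\frac{\pi u}{2r})$ on $[-r,r]$.

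This density has Fisher information $J$. The pair $(j,\theta_j+\xi)$ therefore has Fisher information matrix $(J/k)\,\mathrm{Id}$ with respect to $\Theta$. By Fact A.5,
$$|\nabla Q_f|_2\le\sqrt{nJ/k}. \tag{15}$$

By (1), $\mathrm{OPT}\le(r/2)^p$. Thus every $(\beta,\varepsilon)$-approximate function has cost at most $32^{-p}/100$.

Call $\Theta$ *separated* if, for all $j\ne j'$, some coordinate $i$ has $\theta_{j,i}\ge1/2$ and $\theta_{j',i}\le0$. In that case, (1) shows that the supports of the $k$ components are at distance at least $1/16$ from each other. Separation fails with probability at most $m^2e^{-\sqrt m/4}$. We choose $m_0$ so that this is at most $0.01$ and $\Lambda^2\ge250J$.

**A fixed partition distinguishes few centers.** Fix any $f$. For each label $l$, let $g_l(\theta)=\Pr_\xi[f(\Psi(\theta+\xi))=l]$. Define
$$E_f=\{\theta\in\mathbb R^m:\ g_l(\theta)\ge0.9\text{ for some }l\text{ with }\mathbb Eg_l\le1/2\},$$
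where the expectation is under the prior of one center. By Facts A.4 and A.5, $\operatorname{Var}g_l\le4J\,\mathbb Eg_l/\Lambda^2$. Since $\sum_lg_l=1$, Chebyshev's inequality gives
$$\Pr[\theta\in E_f]\le\frac{25J}{\Lambda^2}\le0.1. \tag{16}$$

**An accurate partition distinguishes many centers.** Let $M_f(\Theta)=|\{j:\theta_j\in E_f\}|$. Suppose that $\Theta$ is separated and $f$ is $(\beta,\varepsilon)$-approximate. Let $u_1,\dots,u_k$ attain $\operatorname{cost}(f)$.

By Markov's inequality, $\|x-u_{f(x)}\|<1/32$ with probability at least $0.99$. Hence at least $0.9k$ components have this property with conditional probability at least $0.9$.

Say that a component *owns* label $l$ if $u_l$ is at distance less than $1/32$ from its support. No label has two owners. Each of the components just counted owns at least one label, so at least $0.8k$ of them own exactly one. For such a component $j$ and its label $l$, we have $g_l(\theta_j)\ge0.9$. These labels are distinct, and at most one label has $\mathbb Eg_l>1/2$. Therefore
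$$M_f(\Theta)\ge0.8k-1\ge0.3k. \tag{17}$$

**Isoperimetry.** Let $G_f=\min\{1,5(Q_f-0.6)_+\}$. At each $\Theta$, at most one $G_f$ is nonzero. Almost everywhere, $\nabla G_f$ vanishes unless $0.6<Q_f<0.8$, in which case $\Theta$ is unstable. By (14) and (15),
$$\mathbb E_{{\rm seed},\Theta}\sum_f|\nabla G_f|_2\le25\rho\sqrt{nJ/k}. \tag{18}$$

Fix the seed and all centers except $\theta_j$. The function $\mathbf 1_{E_f}(\theta_j)-\Pr[E_f]$ has mean zero and absolute value at most one. By Fact A.4,
$$\mathbb E_{\theta_j}\Big[G_f\cdot\big(\mathbf 1_{E_f}(\theta_j)-\Pr[E_f]\big)\Big]\le\mathbb E_{\theta_j}|G_f-\operatorname{med}G_f|\le\frac5\Lambda\mathbb E_{\theta_j}|\nabla_{\theta_j}G_f|_2 .$$
Sum over $j$ and $f$, and average over the remaining randomness. Using $\sum_j|\nabla_{\theta_j}G_f|_2\le\sqrt k\,|\nabla G_f|_2$ together with (16) and (18), we obtain
$$\mathbb E\sum_fG_fM_f-0.1k\le\frac{125\rho\sqrt{nJ}}\Lambda.$$

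By (14), with probability at least $0.9$ the instance is separated and has a $(\beta,\varepsilon)$-approximate canonical output. By (17), the left side is at least $0.17k$. Thus $n=\Omega(k^2\Lambda^2/(J\rho^2))$. Since $J=O(\beta^{2/p})$, the result follows. ∎

### E.3 Proof of Theorem 5.1(b)

We adapt the coin argument of Impagliazzo et al. [2022]. Place $k+1$ points at spacing $1/k$ on a diameter of $\mathcal B$. Let $U_i$ be uniform on all of them except the $i$-th. Each $U_i$ has $\mathrm{OPT}=0$, and giving two of its points the same label costs at least $(2k)^{-p}/k>\varepsilon$. Every $f$ gives two of the $k+1$ points the same label. It therefore fails on at least a $\frac{k-1}{k+1}\ge\frac13$ fraction of the $U_i$.

Choose $i,i'$ independently and uniformly. With probability at least $0.95/3$, there is a canonical output $f$ at $U_i$ that fails on $U_{i'}$. The probability that some failing output has $Q_f(U_{i'})>0.6$ is at most $1/60$. Hence, with probability at least $0.3$, some $Q_f$ falls from at least $0.8$ to at most $0.6$ along the path
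$$\cos^2(u)\,U_i+\sin^2(u)\,U_{i'},\qquad u\in[0,\pi/2].$$

This path has Fisher information at most $4$ per sample, so $|Q_f'|\le2\sqrt n$. The unstable values of $u$ thus have expected length at least $0.03/\sqrt n$. By (14), their expected length is at most $5\pi\rho/2$. This gives $n=\Omega(1/\rho^2)$. ∎

## F The Lower Bound without Sign-Invariance

### F.1 The Instances

Let $r\in(0,\frac12)$ be a small constant depending on $\beta$ and $p$. For a standard Gaussian vector or tensor $z$, a *noisy copy* is $z'=\sqrt{1-r^2}\,z+rG$, where $G$ is a fresh standard Gaussian. For $z\in\mathbb R^D$, define the spike
$$\theta(z)=\frac{\sqrt D}4\Big(\frac z{|z|_2}\Big)^{\otimes4}.$$

A union bound over a net of the sphere gives an absolute constant $C_0$ such that a standard Gaussian tensor has injective norm at most $(C_0-1)\sqrt D$, except with probability $e^{-D}$. Let
$$\Psi(Z)=\frac{Z}{2\max\{C_0\sqrt D,\|Z\|\}}\in\mathcal B.$$

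An instance is a standard Gaussian triple $\Theta=(Y,z_1,z_2)$, where $Y$ is a tensor and $z_1,z_2\in\mathbb R^D$. Its component $\mathbb P_j$ is the law of $\Psi(Y'+\theta(z_j'))$, and $\mathbb P_\Theta=(\mathbb P_1+\mathbb P_2)/2$. We say that $f$ *separates* $\Theta$ if
$$|\mathbb P_1(f=1)-\mathbb P_2(f=1)|\ge0.9.$$

**Proposition F.1.** *For sufficiently small $r,\varepsilon$ and large $D$, with probability at least $0.99$ over $\Theta$, every $(\beta,\varepsilon)$-approximate function separates $\Theta$.*

*Proof.* Except with probability $e^{-\Omega(D)}$ over $\Theta$ and one noisy copy, the following hold:

- $Y$, its noise, and $Y'$ have injective norm at most $(C_0-1)\sqrt D$;
- $z_1,z_2$ and their noises have length in $[\sqrt D/2,2\sqrt D]$;
- the directions of $z_1,z_2$ have inner product at most $1/2$ in absolute value.

On this event, $\Psi$ acts as a fixed scaling. Put $o_j=\Psi(Y+\theta(z_j))$. Unit vectors satisfy
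$$1-\langle u,v\rangle^4\le\|u^{\otimes4}-v^{\otimes4}\|\le4|u-v|_2 .$$
Hence there are absolute constants $c_1,C_1>0$ such that $\|o_1-o_2\|\ge c_1$ and the sample from $\mathbb P_j$ is within $C_1r$ of $o_j$.

By Markov's inequality, for $99\%$ of the instances, $\|o_1-o_2\|\ge c_1$ and each $\mathbb P_j$ has mass $1-o(1)$ within $C_1r$ of $o_j$. In particular, $\mathrm{OPT}\le(C_1r)^p+o(1)$. Choose $r$ and $\varepsilon$ so that $C_1r\le c_1/4$ and, for large $D$,
$$\beta\,\mathrm{OPT}+\varepsilon\le(c_1/4)^p/200 .$$
Then an approximate $f$ places at least $0.99$ of each component at distance less than $c_1/4$ from its assigned center. No center is that close to both balls of radius $C_1r$ around $o_1$ and $o_2$. The two components therefore receive different labels, each on at least $0.98$ of its mass. ∎

### F.2 Replicability Forces Reuse

**Proposition F.2.** *Suppose that a $0.01$-replicable algorithm solves Problem 2.1 with $n$ samples. Then a single function $f$ separates a set of instances of probability at least $e^{-4n/r^2}$.*

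*Proof.* Let $\mathcal Z_f$ be the set of instances at which $f$ is canonical and separating. By (14) and Proposition F.1, we can fix a seed with $\sum_f\Pr[\mathcal Z_f]\ge1/2$.

The sample is a randomized function of $n$ independent noisy copies of $\Theta$. Their standardized mean $V$ is a sufficient statistic. It is $\varrho$-correlated with $\Theta$, where
$$\varrho^2=\frac{1-r^2}{1-r^2+r^2/n}\le1-\frac{r^2}n.$$

Let $a_f(V)$ be the probability of output $f$ given $V$. Since $\sum_f\mathbb Ea_f\le1$, some $f$ has $\gamma:=\Pr[\mathcal Z_f]>0$ and $\mathbb Ea_f\le2\gamma$. By Fact A.6,
$$0.8\gamma\le\mathbb E[\mathbf 1_{\mathcal Z_f}(\Theta)\,a_f(V)]\le2\gamma^{2/(1+\varrho)}.$$
Thus $\gamma^{(1-\varrho)/(1+\varrho)}\ge1/e$. The claim follows because $\frac{1-\varrho}{1+\varrho}\ge\frac{r^2}{4n}$. ∎

### F.3 No Partition Can Be Reused

**Proposition F.3.** *There is an absolute constant $c>0$ with the following property. Let $1\le I\le cr^3\sqrt D$, and let $\mathcal Z$ be a set of instances with $\Pr[\mathcal Z]\ge e^{-I}$. Then every measurable $F$ with values in $[0,1]$ satisfies*
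$$\big|\mathbb E[F(Y'+\theta(z_j'))-F(Y')\mid\mathcal Z]\big|\le0.2\qquad(j=1,2).$$

*Proof.* Write $\theta=\theta(z_j')$, $\tau^2=r^2/2$, and $\sigma^2=1-\tau^2$. Split the noise of $Y'$ in two, so that
$$Y'=W+\tau G_2,\qquad W=\sqrt{1-r^2}\,Y+\tau G_1\sim\mathcal N(0,\sigma^2\mathrm{Id}).$$
Let $g(w)=\mathbb EF(w+\tau G_2)$. We must bound $\mathbb E[g(W+\theta)-g(W)\mid\mathcal Z]$.

**High degrees.** The function $g(\sigma\,\cdot)$ is the Ornstein–Uhlenbeck smoothing of $F$ with correlation $\sigma$. This smoothing multiplies the Hermite component of degree $i$ by $\sigma^i$. Hence $g=g_{\le}+g_>$, where $g_\le$ is a polynomial of degree at most $\ell$ and
$$\mathbb Eg_>(W)^2\le\sigma^{2\ell}\le e^{-r^2\ell/2}.$$
Take $\ell=\lceil44I/r^2\rceil$, so that $e^{-r^2\ell/4}\le10^{-4}e^{-I}$.

For two spikes with unit directions $u,\tilde u$, put $U=D\langle u,\tilde u\rangle^2$. Then
$$\langle\theta,\tilde\theta\rangle=\frac{U^2}{16D}\le\frac U{16}.$$
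For independent uniform directions, the moments of $U$ are at most those of a squared standard Gaussian. Hence $\mathbb Ee^{U/4}\le\sqrt2$.

Without conditioning, $\theta$ is independent of $W$. Fact A.7 and Cauchy–Schwarz give $\mathbb E|g_>(W+\theta)|\le2e^{-r^2\ell/4}$. Therefore
$$\mathbb E[g_>(W)^2\mid\mathcal Z]\le10^{-8},\qquad \mathbb E\big[|g_>(W+\theta)|\ \big|\ \mathcal Z\big]\le2\cdot10^{-4}.$$

Call $Y$ *regular* if
$$\Pr[\mathcal Z\mid Y]\ge\frac{e^{-I}}{100},\qquad \mathbb E[g_>(W)^2\mid Y,\mathcal Z]\le10^{-4},\qquad \mathbb E\big[|g_>(W+\theta)|\ \big|\ Y,\mathcal Z\big]\le10^{-2}.$$
Given $\mathcal Z$, the first condition fails with probability at most $0.01$. Markov's inequality handles the other two. Thus $Y$ is regular with conditional probability at least $0.96$.

**Low degrees.** Condition on $\mathcal Z$ and on a regular $Y$. Now $W$ is Gaussian with covariance $\tau^2\mathrm{Id}$ and is independent of $\theta$. Since $0\le g\le1$, we have $\mathbb Eg_\le(W)^2\le4$.

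The conditional law of $z_j$ has density at most $100e^I$ relative to its unconditional law. The same is true of $z_j'$. Two independent conditional copies of the spike therefore satisfy $\mathbb Ee^{U/4}\le\sqrt2\cdot10^4e^{2I}$. Integrating the resulting exponential tail gives
$$(\mathbb EU^{2i})^{1/(2i)}=O(I+i)=O(\ell)\qquad(1\le i\le\ell).$$
By Fact A.7,
$$\big(\mathbb E[g_\le(W+\theta)-g_\le(W)]\big)^2\le4\Big(\exp\Big(\frac{O(\ell^2)}{r^2D}\Big)-1\Big).$$
Since $\ell^2/(r^2D)=O(c^2)$, this is at most $0.01$ for small $c$.

For a regular $Y$, the low degrees thus contribute at most $0.1$, and the high degrees contribute at most $0.02$. Irregular values of $Y$ contribute at most $0.04$ in total. ∎

### F.4 Putting it Together

*Proof of Theorem 5.2.* Take $f$ from Proposition F.2. Split the instances that it separates according to the sign of $\mathbb P_1(f=1)-\mathbb P_2(f=1)$. One part $\mathcal Z$ has probability at least $e^{-I}$, where $I=4n/r^2+1$. Thus
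$$\big|\mathbb E[\mathbb P_1(f=1)-\mathbb P_2(f=1)\mid\mathcal Z]\big|\ge0.9 .$$
If $I\le cr^3\sqrt D$, then Proposition F.3 applied to $F=\mathbf 1\{f\circ\Psi=1\}$ bounds the same quantity by $0.4$, a contradiction. Hence $n=\Omega(r^5\sqrt D)$, which is $\Omega(d^{1/8})$ for fixed $\beta$ and $p$. ∎
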